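# A Short Proof of Surplus Extraction in Fresh Data Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fresh data trading, a source sells updates to a destination whose cost grows with the age of information (AoI). Zhang, Arafa, Huang, and Poor showed that, for one source and one destination with known costs and a finite horizon, the optimal quantity-based pricing is surplus-extracting. It therefore maximizes the source's profit among all pricing schemes. We prove this theorem in a few lines, in the original model, where ties are resolved in the source's favor. The source passes on its operational cost and adds the maximal social surplus to the first price. This classical device removes the need for optimality conditions, a bilevel reformulation, and relaxation and rounding.

For strictly increasing AoI costs, one further inequality gives an explicit surplus-extracting subscription. It applies to the finite horizon, and to the discounted infinite horizon when the cost of each update depends on its own interarrival time. In the latter model, if trade creates positive surplus, no quantity-based scheme extracts all of it, while time-dependent pricing extracts a fraction that tends to one as the discount coefficient tends to zero.

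## I. Introduction

### A. Motivations

A user of real-time data cares about the age of the latest update it holds [3]. Updates are costly to produce, so a provider must decide how to charge for them. Zhang *et al.* [1], [2] modeled this as a Stackelberg game. The central theorem of [1] (Theorem 1 there) says that, over a finite horizon, prices that depend only on the number of updates earn as much as any pricing scheme.

Their proof solves the source's problem and the social cost minimization problem separately, and then compares the solutions. It has four steps:

1. The Karush–Kuhn–Tucker (KKT) conditions show that the destination spaces its updates equally.
2. A bilevel program characterizes the optimal prices.
3. A convex relaxation, followed by rounding, locates the optimal update count.
4. A second KKT argument matches the result with the social optimum.

The statement of the theorem involves neither the spacing nor the count, which suggests the following question.

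**Question 1.** *Can surplus extraction be proved without solving either optimization problem?*

### B. Approaches and Challenges

The difficulty in [1] is that the value of an update depends on when the other updates occur. We avoid computing these values. If the payment equals the source's cost plus a constant, then the destination's problem *is* the social cost minimization problem. Over a finite horizon the source's cost depends only on the number of updates, so this payment rule is quantity-based.

Our results are as follows.

- *A short proof of the main theorem.* Theorem 1 recovers [1, Theorem 1] in full from an accounting identity and a telescoping sum. Appendices A and B contain the whole proof, including the existence of an optimum. It uses no convexity or differentiability.
- *One subscription formula for both horizons.* For a strictly increasing AoI cost, the usage price and the subscription price are two areas determined by its graph. The formula also corrects the prices in [1, Proposition 5], which can fail when the cost per update is not constant.
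- *The other schemes under discounting.* When the maximal surplus is positive, quantity-based pricing cannot extract all of it, and time-dependent pricing does so asymptotically under heavy discounting.

The infinite-horizon results use the operational cost specified in Section V-A. Table I lists the results, where $W^*$ is the maximal social surplus, $\delta$ the discount coefficient, and $y$ a socially optimal interarrival time.

| Scheme | Finite horizon | Infinite horizon, $W^*>0$ |
|---|---|---|
| Quantity-based | Earns $W^*$ (Theorem 1) | Never earns $W^*$ (Proposition 3) |
| Subscription-based | Earns $W^*$ (Proposition 1) | Earns $W^*$ (Proposition 2) |
| Time-dependent | Not treated | Can earn $(1-\delta^y)W^*$ (Proposition 4) |

*Table I: Summary of results. No scheme earns more than $W^*$.*

Section II reviews related work and Section III gives the model. Sections IV and V treat the two horizons. Section VI works through an example, and Section VII concludes. Proofs are in the Appendix.

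## II. Related Work

The model and the theorem come from [1], whose arXiv numbering we follow. The conference version [2, Theorem 3] sketches the same route for convex AoI costs. These are the only earlier proofs we know. The profit bound in our Lemma 1 is [1, Lemma 1], which we reprove together with its equality case. The plan of inducing the social optimum with a usage price and collecting the remaining surplus with a fee appears in [1, Section IV-D]. Other studies of fresh data markets consider privately informed sources [4] and subscriptions in gossip networks [5].

The economic idea behind our proof is classical. In [6], Oi extracted a consumer's surplus with marginal-cost pricing and a fixed fee. In [7], Loeb and Magat obtained efficient decisions by making the decision maker the residual claimant of the total surplus. In [8], Bernheim and Whinston used payment schedules that equal the proposer's own payoff up to a constant. More recently, the authors of [9] sold costless information reports by placing the whole fee on the first report. Our contribution to Theorem 1 is the observation that this idea applies directly and replaces the four steps above.

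Our usage price also has precedents. Without discounting it equals $yf(y)-\int_0^y f$, where $f$ is the AoI cost. This is the marginal revenue in [2, Eq. (21)] and the continuous-time form of the Whittle index of Tripathi and Modiano [10, Eq. (7)]. See [11] for threshold sampling with nonlinear age costs and [12] for discounted indices. None of these results is needed in our proofs.

## III. System Model

### A. System Overview

*1) Data updates.* One source serves one destination from time $0$ to time $T$. Costs and payments at time $t$ have weight $\delta^t$. In the *finite-horizon model*, $T<\infty$ and $\delta=1$. In the *infinite-horizon model*, $T=\infty$ and $0<\delta<1$.

An update policy $\mathcal S$ is a list of times $0\le S_1\le S_2\le\cdots\le T$, with finitely many updates in each bounded interval. Let $K=|\mathcal S|$ and $S_0=0$, and let $S_{K+1}=T$ if $K$ is finite. The interarrival times are $x_k=S_k-S_{k-1}$, including the final interval when $K$ is finite. A policy is *equal-spacing with period $y$* if every $x_k$ equals $y$. We write $\emptyset$ for the no-update policy and put $N(\mathcal S)=\sum_{k=1}^K\delta^{S_k}$.

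*2) Destination's AoI cost.* The AoI $\Delta_t$ is the time since the latest update, or since time $0$ if there has been none. It incurs cost at rate $f(\Delta_t)$. With $F(x)=\int_0^x\delta^tf(t)\,dt$, the aggregate AoI cost is

$$
\Gamma(\mathcal S)=\int_0^T\delta^tf(\Delta_t)\,dt=\sum_k\delta^{S_{k-1}}F(x_k).\tag{1}
$$

In particular, $\Gamma(\emptyset)=F(T)$.

*3) Source's operational cost.* In the finite-horizon model, the cost $C(\mathcal S)$ depends only on $K$ and equals

$$
C(K)=K\,c\big(T/(K+1)\big).\tag{2}
$$

The infinite-horizon cost is given in Section V-A. We keep the standing conditions of [1].

**Assumption 1.** *The function $f:[0,\infty)\to[0,\infty)$ is strictly increasing, and $F(T)<\infty$. The function $c:(0,\infty)\to[0,\infty)$ is non-increasing, convex, and not identically zero.*

The case $c\equiv0$ is also outside [1], where $C$ is increasing. In that case another update always helps and no social optimum exists. Since $c(T/(K+1))$ is non-decreasing in $K$ and eventually positive,

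$$
C(0)=0,\qquad C(K)\text{ is non-decreasing},\qquad C(K)\to\infty.\tag{3}
$$

*4) Pricing.* A pricing scheme is any payment function $P(\mathcal S)\in[0,\infty]$ with $P(\emptyset)=0$. The three families of [1] have non-negative prices and, for $\mathcal S\neq\emptyset$, the following payments:

- *Time-dependent:* $P(\mathcal S)=\sum_{k=1}^K\delta^{S_k}p(S_k)$.
- *Quantity-based:* $P(\mathcal S)=\sum_{k=1}^K\delta^{S_k}p_k$.
- *Subscription-based:* $P(\mathcal S)=\pi+p_uN(\mathcal S)$.

### B. Stackelberg Game

**Game 1.** *In Stage I, the source announces $P$. In Stage II, the destination chooses a policy that maximizes its gain*

$$
G(\mathcal S)=F(T)-\Gamma(\mathcal S)-P(\mathcal S).
$$

*The source's profit is $P(\mathcal S)-C(\mathcal S)$.*

An *outcome* is a pair $(P,\mathcal S)$ in which $\mathcal S$ is a best response to $P$. Because $G(\emptyset)=0$, every outcome satisfies the individual rationality constraint $G(\mathcal S)\ge0$. As in the bilevel problem of [1], the source maximizes its profit over outcomes, so ties are resolved in its favor.

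## IV. Finite-Horizon Model

This section proves the main theorem and then constructs an optimal subscription. The definitions and the two lemmas hold for both horizons.

### A. Social Cost Minimization and Surplus Extraction

**Definition 1 (Social Optimum).** *The social surplus of a policy is*

$$
W(\mathcal S)=F(T)-\Gamma(\mathcal S)-C(\mathcal S).
$$

*Let $W^*=\sup_{\mathcal S}W(\mathcal S)\ge W(\emptyset)=0$. A policy is socially optimal if it attains $W^*$, that is, if it minimizes $\Gamma+C$.*

**Definition 2 (Surplus Extraction).** *An outcome $(P,\mathcal S)$ is surplus-extracting if $\mathcal S$ is socially optimal and $G(\mathcal S)=0$. A scheme is surplus-extracting if it has such an outcome.*

**Lemma 1.** *Every outcome has profit at most $W^*$, with equality if and only if it is surplus-extracting.*

The proof is in Appendix A. The profit is the part of the social surplus that the destination does not keep.

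### B. Quantity-Based Pricing Scheme

**Theorem 1 (Surplus Extraction).** *In the finite-horizon model, the quantity-based scheme*

$$
p_1=W^*+C(1),\qquad p_k=C(k)-C(k-1)\quad(k\ge2)\tag{4}
$$

*is surplus-extracting. Hence an optimal quantity-based pricing exists. Every optimal quantity-based pricing is surplus-extracting and maximizes the source's profit among all pricing schemes.*

The proof is in Appendix B. Under (4), a destination that buys anything pays the operational cost plus $W^*$. Its gain is then $W(\mathcal S)-W^*$, which reaches its maximum of zero at the social optima. The argument needs only (3) and that $f$ is non-negative and integrable on $[0,T]$.

Some tie-breaking rule is unavoidable, since a destination with zero gain could equally well buy nothing. If $W^*>0$, the source can lower $p_1$ by any $\epsilon\in(0,W^*)$. The best responses are then exactly the social optima, and the profit is $W^*-\epsilon$ however ties are resolved.

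### C. Subscription-Based Pricing

The prices in (4) may change with every update. The next lemma shows that a flat usage price is enough. For finite $y\in(0,T]$, define

$$
p_u(y)=\int_0^y\delta^t\,[f(y)-f(t)]\,dt,\qquad
\pi(y)=\int_y^T\delta^t\,[f(t)-f(y)]\,dt.\tag{5}
$$

These are the weighted areas between the graph of $f$ and the horizontal line at height $f(y)$, to the left and to the right of $y$. Both are finite, with $p_u(y)>0$ and $\pi(y)\ge0$.

**Lemma 2.** *In either model, every policy satisfies*

$$
\Gamma(\mathcal S)+\pi(y)+p_u(y)N(\mathcal S)\ge F(T),\tag{6}
$$

*with equality if and only if it is equal-spacing with period $y$.*

The proof is in Appendix C. For $\delta=1$, it amounts to applying the supporting line of $F$ at $y$ to each interarrival time.

**Proposition 1.** *In the finite-horizon model, every socially optimal policy $\mathcal S^o$ is equal-spacing with period $y=T/(|\mathcal S^o|+1)$. The subscription $(\pi(y),p_u(y))$ is surplus-extracting, and its only best responses are $\mathcal S^o$ and $\emptyset$.*

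The proof is in Appendix D. The same payments arise from $p_1=\pi(y)+p_u(y)$ and $p_k=p_u(y)$ for $k\ge2$, so this is a second optimal quantity-based scheme. The proposition also shows that allowing only positive interarrival times would not affect Theorem 1.

## V. Infinite-Horizon Model

### A. Problem Formulation

We take the discounted operational cost to be

$$
C(\mathcal S)=\sum_{k=1}^K\delta^{S_k}c(x_k),\qquad c(0):=c(0^+)\in(0,\infty].\tag{7}
$$

This is the cost used in the recursion of [1, Lemma 4]. Definition 7 of [1] instead evaluates $c$ at the long-run average interarrival time. The two agree when $c$ is constant, and they agree on equal-spacing policies.

They are not interchangeable in general. With the long-run average and a strictly decreasing $c$, spacing out a remote tail of updates lowers the cost of every update at an arbitrarily small discounted loss. No equal-spacing policy with a finite period is then optimal. All results in this section concern (7).

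### B. Social Cost Minimization and Surplus Extraction

The social cost of the equal-spacing policy with period $x$ is

$$
h(x)=\frac{F(x)+\delta^xc(x)}{1-\delta^x},
$$

a ratio that also appears in the proof of [1, Proposition 6]. We set $h(\infty)=F(\infty)$, the social cost of $\emptyset$.

**Lemma 3.** *The function $h$ attains its minimum on $(0,\infty]$ at some point $y$, and $W^*=F(\infty)-h(y)$. If $W^*>0$, then $y<\infty$ and the equal-spacing policy with period $y$ is socially optimal.*

The proof is in Appendix E. It bounds the social cost of any policy below by a weighted average of values of $h$, so no dynamic program is needed. In the rest of this section, $y$ denotes such a minimizer.

### C. Subscription-Based Pricing Scheme

**Proposition 2.** *In the infinite-horizon model, a surplus-extracting subscription exists. If $W^*>0$, it can be taken to be $(\pi(y),p_u(y))$ from (5).*

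The proof is in Appendix F. Together with Lemma 1 and Proposition 1, this gives the conclusion of [1, Corollary 2].

**Corollary 1.** *Under Assumption 1, subscription-based pricing maximizes the source's profit among all pricing schemes, both in the finite-horizon model and in the infinite-horizon model with cost (7).*

### D. Quantity-Based Pricing Scheme

**Proposition 3.** *In the infinite-horizon model with $W^*>0$, no quantity-based scheme is surplus-extracting.*

The proof is in Appendix G. A fee attached to the first update can be postponed, and a destination left with zero gain strictly prefers to postpone it.

### E. Time-Dependent Pricing Scheme

**Proposition 4.** *In the infinite-horizon model with $W^*>0$, the time-dependent scheme*

$$
p(y)=\int_0^\infty\delta^t\,[f(y+t)-f(t)]\,dt,\qquad p(t)=\infty\quad(t\ne y)
$$

*has an outcome with profit $(1-\delta^y)W^*$. For fixed $f$ and $c$, the fraction $1-\delta^y$ tends to $1$ as $\delta\to0$ through values with $W^*>0$.*

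The proof is in Appendix H. Thus time-dependent pricing is asymptotically optimal even when it sells a single update. This scheme differs from the equal-spacing scheme of [1, Proposition 8], about which we make no claim.

## VI. Numerical Example

Let $T=12$, $f(t)=t$, and $c(x)=48/x$, so that $C(K)=4K(K+1)$. By Lemma 2, equal spacing is best for each $K$, and it gives $\Gamma=72/(K+1)$.

| $K$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Social surplus $W$ | 0 | 28 | 24 | 6 |
| Gain under (4) | 0 | 0 | −4 | −22 |
| Gain under (5), $(\pi,p_u)=(18,18)$ | 0 | 0 | −6 | −18 |
| Gain under $(\pi,p_u)=(28,8)$ | 0 | 0 | 4 | 2 |

*Table II: Surplus and destination's gain. Every row is negative for $K\ge4$.*

The social optimum is one update at $y=6$, and $W^*=28$. Both (4) and (5) earn this amount.

The last row uses the prices of [1, Proposition 5], which set the usage price to $c(y)=8$. The destination then buys two updates, and the profit is only $28+16-24=20$. Those prices therefore need the correction in (5) when $c$ is not constant, although subscriptions remain optimal.

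## VII. Conclusions

The finite-horizon surplus extraction theorem of [1] holds because the source's cost depends only on the number of updates. A quantity-based scheme can pass that cost on and collect the surplus with the first price. Monotonicity of the AoI cost enters when one asks for a flat usage price, and a single inequality then handles both the finite horizon and the discounted model with cost (7). These arguments assume one destination with known costs. They do not address private information or competing destinations.

## Appendix: Proofs

### A. Proof of Lemma 1

In any outcome $W(\mathcal S)\le W^*$ and $G(\mathcal S)\ge0$, so

$$
P(\mathcal S)-C(\mathcal S)=W(\mathcal S)-G(\mathcal S)\le W^*.
$$

Equality holds exactly when $W(\mathcal S)=W^*$ and $G(\mathcal S)=0$. ∎

### B. Proof of Theorem 1

A social optimum $\mathcal S^o$ exists. Indeed, by (3), $W(\mathcal S)<0=W(\emptyset)$ once $K$ is large. For each of the finitely many other values of $K$, (1) shows that $W$ is continuous on the compact set $\{0\le S_1\le\cdots\le S_K\le T\}$.

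The prices in (4) are non-negative by (3). For $\mathcal S\ne\emptyset$ they sum to $W^*+C(|\mathcal S|)$, so

$$
G(\mathcal S)=W(\mathcal S)-W^*\le0.
$$

Also $G(\emptyset)=0$. Hence $G\le0$ everywhere, and $G(\mathcal S^o)=0$ whether or not $\mathcal S^o$ is empty. So $\mathcal S^o$ is a best response, and the resulting outcome is surplus-extracting.

By Lemma 1, this outcome earns $W^*$ and no outcome of any scheme earns more. Every optimal quantity-based outcome therefore earns $W^*$, and Lemma 1 shows that it is surplus-extracting. ∎

### C. Proof of Lemma 2

Write $p_u=p_u(y)$ and $\pi=\pi(y)$. If $N(\mathcal S)=\infty$, then (6) is strict and $\mathcal S$ is not equal-spacing. So assume $N(\mathcal S)<\infty$, and let

$$
\varphi(x)=\int_0^x\delta^t\,[f(t)-f(y)]\,dt,\qquad D=\int_0^T\delta^t\,dt.
$$

The integrand of $\varphi$ is negative for $t<y$ and positive for $t>y$. Hence $\varphi(x)\ge\varphi(y)=-p_u$, with equality only at $x=y$. Splitting the horizon at the update times gives

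$$
\Gamma(\mathcal S)-Df(y)=\sum_k\delta^{S_{k-1}}\varphi(x_k)\ge-p_u\,[1+N(\mathcal S)],
$$

with equality exactly when every $x_k=y$. Subtracting the identity $F(T)-Df(y)=\varphi(T)=\pi-p_u$ yields (6). ∎

### D. Proof of Proposition 1

Let $\mathcal E$ be the equal-spacing policy with as many updates as $\mathcal S^o$. The two policies have the same $N$ and the same $C$. By Lemma 2, $\Gamma(\mathcal S^o)\ge\Gamma(\mathcal E)$, with equality only if $\mathcal S^o=\mathcal E$. Social optimality forces equality.

Under the subscription, Lemma 2 gives $G(\mathcal S)\le0$ for every nonempty $\mathcal S$, with equality only if $\mathcal S=\mathcal S^o$. It also gives $G(\mathcal S^o)=0$ if $\mathcal S^o$ is nonempty. Since $G(\emptyset)=0$, the best responses are $\mathcal S^o$ and $\emptyset$, both with zero gain. ∎

### E. Proof of Lemma 3

The convex function $c$ is continuous on $(0,\infty)$, and it is bounded on $[1,\infty)$. Hence $h$ is continuous on $(0,\infty]$. Also $h(x)\to\infty$ as $x\downarrow0$, because $c(0^+)>0$. So $h$ attains its minimum at some $y\in(0,\infty]$.

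For every $x\in[0,\infty]$,

$$
F(x)+\delta^xc(x)\ge(1-\delta^x)h(y),
$$

where $\delta^x$ and $\delta^xc(x)$ are read as zero at $x=\infty$. By (1) and (7), every policy satisfies

$$
\Gamma(\mathcal S)+C(\mathcal S)=\sum_k\delta^{S_{k-1}}\big[F(x_k)+\delta^{x_k}c(x_k)\big]
\ge h(y)\sum_k\big(\delta^{S_{k-1}}-\delta^{S_k}\big)=h(y).
$$

Equality holds for the equal-spacing policy with period $y$, which is $\emptyset$ if $y=\infty$. Thus $W^*=F(\infty)-h(y)$, and $W^*>0$ excludes $y=\infty$. ∎

### F. Proof of Proposition 2

Suppose $W^*>0$. By Lemma 2, the subscription gives $G\le0$ everywhere and $G=0$ at the equal-spacing policy with period $y$. That policy is socially optimal by Lemma 3.

If $W^*=0$, take $\pi>F(\infty)$ and $p_u=0$. The best response is $\emptyset$, which is socially optimal and has zero gain. ∎

### G. Proof of Proposition 3

Suppose that a quantity-based outcome $(P,\mathcal S)$ is surplus-extracting. Since $W^*>0$, the policy has a first update, say at time $s$. Let $A$ be the destination's AoI cost and payments from time $s$ onward, including $p_1$, discounted to time $s$. Zero gain means $F(s)+\delta^sA=F(\infty)$, that is,

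$$
A=\int_0^\infty\delta^tf(s+t)\,dt.
$$

Now postpone every update by one time unit. Prices depend only on the index of an update, so the destination's total cost becomes

$$
F(s+1)+\delta^{s+1}A<F(s+1)+\delta^{s+1}\int_0^\infty\delta^tf(s+1+t)\,dt=F(\infty).
$$

The postponed policy has positive gain, so $\mathcal S$ was not a best response. ∎

### H. Proof of Proposition 4

The policy $\{y\}$ has $\Gamma(\{y\})=F(y)+\delta^yF(\infty)$, and the choice of $p(y)$ makes its gain zero. An update at any other time has an infinite price, and repeating the update at $y$ only adds payments. So $\{y\}$ is a best response. By Lemma 3, its profit is

$$
W(\{y\})=(1-\delta^y)F(\infty)-F(y)-\delta^yc(y)=(1-\delta^y)W^*.
$$

This profit also equals $\delta^y[p(y)-c(y)]$ and is positive, so $c(y)<p(y)$. Fix $x_0>0$ with $c(x_0)>0$. If $y\le x_0$, then

$$
c(x_0)\le c(y)<p(y)\le\int_0^\infty\delta^tf(x_0+t)\,dt.
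$$

The last integral is finite at any discount coefficient satisfying Assumption 1, so it tends to zero as $\delta\to0$ by dominated convergence. Hence $y>x_0$ for all sufficiently small $\delta$ with $W^*>0$, and $\delta^y\le\delta^{x_0}\to0$. ∎

## References

[1] M. Zhang, A. Arafa, J. Huang, and H. V. Poor, "Pricing fresh data," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1211–1225, 2021. arXiv:2006.16805.

[2] M. Zhang, A. Arafa, J. Huang, and H. V. Poor, "How to price fresh data," in *Proc. WiOpt*, 2019. arXiv:1904.06899.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[4] M. Zhang, A. Arafa, E. Wei, and R. Berry, "Optimal and quantized mechanism design for fresh data acquisition," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021. arXiv:2006.15751.

[5] P. Kaswan, M. Bastopcu, S. Ulukus, S. R. Etesami, and T. Başar, "How to make money from fresh data: Subscription strategies in age-based systems," arXiv:2404.16009, 2024.

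[6] W. Y. Oi, "A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly," *Quart. J. Econ.*, vol. 85, no. 1, pp. 77–96, 1971.

[7] M. Loeb and W. A. Magat, "A decentralized method for utility regulation," *J. Law Econ.*, vol. 22, no. 2, pp. 399–404, 1979.

[8] B. D. Bernheim and M. D. Whinston, "Menu auctions, resource allocation, and economic influence," *Quart. J. Econ.*, vol. 101, no. 1, pp. 1–31, 1986.

[9] S. Zhang, B. Liu, and Z. Wang, "Pricing information in search with nonobligatory inspection," arXiv:2610.34369, 2026.

[10] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438, 2019.

[11] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," arXiv:1812.07241, 2018.

[12] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130, 2026.
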